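\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Hh}{{\overline{H}}}
\newcommand{\Mm}{{\mathcal{M}}}
\newcommand{\Mn}{{\mathcal{N}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cqd}{\hfill $\blacksquare$\medskip}
\newcommand{\Pf}{{\noindent \sc Proof. \ }}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\begin{document}
\title{An Elementary Approach to Stochastic Mather Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of Gomes's theorem on stochastic
Mather measures for smooth, strictly convex, superlinear Lagrangians on
the torus. For every diffusion rate $\sigma\geq0$, a quadratic penalty
yields both a minimizing measure and the duality formula. For
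$\sigma>0$ we then obtain the $C^2$ solution of the cell problem, the
graph property and a $W^{1,2}$ density, provided that a Bernstein
condition holds, or $\sigma$ is small, or the cell problem has a
Lipschitz viscosity solution. In place of elliptic regularity theory we
use only that the Green function has an integrable gradient. The third
condition, on which the original proof relies, is necessary, and we show
by an example that it can fail.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our aim is to prove by elementary means the main result of \cite{G}.
Mather's problem \cite{Mather}, in the form given by Ma\~n\'e
\cite{Mane}, asks for the least action $\int L\,d\mu$ of a probability
measure on $\Tt^n\times\Rr^n$ that annihilates the functions
$v\cdot D\varphi(x)$. Gomes replaced these functions by
$$
A^v\varphi=a\Delta\varphi+v\cdot D\varphi,\qquad a=\frac{\sigma^2}{2}.
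$$
This is the weak problem, and its minimizers are the stochastic Mather
measures. The strong problem admits only measures in the closure of the
long-time averages of controlled diffusions. Both are tied to the cell
problem
\begin{equation}\label{cell}
-a\Delta u+H(Du,x)=\Hh\quad\text{on }\Tt^n,
\end{equation}
where $H$ is the Legendre transform of $L$, and to the number
\begin{equation}\label{star}
H^\star=\inf_{\varphi\in C^2(\Tt^n)}\max_{x}
\big(-a\Delta\varphi+H(D\varphi,x)\big).
\end{equation}
The result (theorems 1, 2, 4--9 and corollary 1 in the arXiv version of
\cite{G}) concerns a smooth $L$ that is strictly convex and superlinear
in $v$. It has three parts.
\begin{itemize}
\item[(I)] For $\sigma\geq0$, the weak and the strong problem have
minimizers, and both minima equal $-H^\star$.
\item[(II)] For $\sigma>0$, (\ref{cell}) has a viscosity solution $u$
exactly when $\Hh=H^\star$. The solution is $C^2$ and unique up to a
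constant.
\item[(III)] For $\sigma>0$, every stochastic Mather measure is supported
on the graph of $b=-D_pH(Du,x)$. Its projection to $\Tt^n$ has a density
$\theta\in W^{1,2}$ with $a\Delta\theta=\dv(b\theta)$.
\end{itemize}

We prove (I) with no further assumption on $L$. Part (II), on which the
statement of (III) depends, is false in this generality. Its proof in
\cite{G} quotes from \cite{FS} a uniform Lipschitz bound for discounted
value functions, and that bound needs more from $L$. We prove (II) and
(III) under any one of the following conditions.
\begin{itemize}
\item[(A)] For some $\kappa<1$ we have
$-na\,p\cdot D_xH\leq\kappa H^2$ for all $x$ and all large $|p|$.
\item[(B)] $\sigma\leq\sigma_0$, where $\sigma_0>0$ depends only on $L$.
\item[(C)] For some $\Hh$, (\ref{cell}) has a Lipschitz viscosity
solution.
\end{itemize}
Condition (A) is of Bernstein type, and holds for every $\sigma$ if
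$|D_xH|\leq C(1+|H|)$. Under (A) and (B) we prove the gradient bound
ourselves. Condition (C) is what \cite{G} extracts from the quoted
bound. Since (II) implies (C), we cover every case in which (II) is true.

The paper is arranged as follows. After fixing notation (section
\ref{s2}) we solve the weak problem and identify its value (section
\ref{s3}), solve the cell problem (section \ref{s4}), pass to the strong
problem (section \ref{s5}) and prove (III) (section \ref{s6}). This
completes the proof. The remaining sections are supplements: the $L^2$
estimates of \cite{G} when $D^2_{vv}L>0$ (section \ref{s7}), a Lagrangian
for which (II) fails (section \ref{s8}), and the limit $\sigma\to0$
(section \ref{s9}).

The proof in \cite{G} uses Fenchel--Rockafellar duality, as in
\cite{FV}, a discounted control problem, regularity theory for nonlinear
elliptic equations, and a commutator and compactness argument for the
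density. The theory was developed further in \cite{IS} and \cite{TZ}.
Later constructions of the measure use convex duality \cite{IMT} or the
adjoint of the linearized equation \cite{CGT}, \cite{MT}. The adjoint
construction is the shortest that we know, but it starts from smooth
solutions of the nonlinear equation. These come from the solvability of
the discounted equation, a gradient bound (see \cite{MT}, \cite{LN}), and
$W^{2,p}$ and Schauder estimates (see \cite[Theorem 1.5]{DIIS}). Our
proof has no duality theorem, no discounted or adjoint problem to solve,
and no $W^{2,p}$ or Schauder estimates. Duality comes from the derivative
of a quadratic polynomial. One decomposition of an integrable kernel
gives the existence of $u$, its regularity, and the regularity of
$\theta$. What we take for granted is Prokhorov's theorem, Schauder's
fixed point theorem, Dynkin's formula, and the backward equation for a
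smooth drift.

The individual devices have well-known origins. The quadratic penalty is
the one by which McShane \cite{McS} proved the Lagrange multiplier rule;
Evans \cite{E} constructs Mather measures from an exponential
approximation of the dual problem. Mollifying a measure together with its
flux is standard for continuity equations \cite[Section 8.1]{AGS}.
Truncation, fixed points and Bernstein's method are classical for
quasilinear equations \cite{GT}, and \cite{DIIS} applies Schauder's
theorem to Lipschitz functions for a discrete-time version of
(\ref{cell}). From \cite{G} we keep the use of Hopf's barrier, the proof
of the graph property, and the ideas of sections \ref{s7} and \ref{s9}.

\section{Stochastic Mather measures}\label{s2}

In this section we set up the two minimization problems. Let
$\Omega=\Tt^n\times\Rr^n$. Throughout, $L:\Omega\to\Rr$ is smooth,
strictly convex in $v$, and $L/|v|\to\infty$ uniformly in $x$ as
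$|v|\to\infty$. After adding a constant, $L\geq0$. The Hamiltonian
$$
H(p,x)=\max_v\big(-p\cdot v-L(x,v)\big)
$$
is $C^1$, convex and superlinear in $p$. It satisfies $H(0,x)\leq0$ and
\begin{equation}\label{fenchel}
L(x,v)+p\cdot v+H(p,x)\geq0,
\end{equation}
with equality exactly when $v=-D_pH(p,x)$. Evaluating (\ref{star}) at a
maximum point of $\varphi$, and then taking $\varphi=0$, we see that
\begin{equation}\label{bounds}
\min_xH(0,x)\leq H^\star\leq0.
\end{equation}

The topology in \cite{G} is defined by choosing a radial weight
$\gamma(v)\geq1$ with $|v|=o(\gamma)$ and $\gamma=o(L)$. We choose a
convex one, for instance $1+\sum_j(|v|-r_j)^+$, where
$0<r_j\uparrow\infty$ and $L\geq j^2|v|$ for $|v|\geq r_j$. Fix $C_0$
with $\gamma-C_0\leq L$. Let $\Mm_1$ be the set of probability measures
on $\Omega$ that integrate $\gamma$, with the weak topology defined by
the continuous functions that are $o(\gamma)$. By Prokhorov's theorem and
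uniform integrability, a sequence on which $\int\gamma\,d\mu$ is bounded
has a subsequence converging in $\Mm_1$. If $g$ is continuous and bounded
below, then $\int g\,d\mu$ is lower semicontinuous in $\mu$.

Given an initial point and a bounded, progressively measurable control
$v$, let $dx=v\,dt+\sigma\,dW$, where $W$ is a Brownian motion. Define
$\mu_T$ by
$$
\int\phi\,d\mu_T=\frac1T\,E\int_0^T\phi(x(t),v(t))\,dt.
$$
Let $\Mm_0\subset\Mm_1$ be the closure of the set of limit points, as
$T\to\infty$, of all such families. Let
$$
\Mn_0=\Big\{\mu\in\Mm_1:\int A^v\varphi\,d\mu=0
\text{ for all }\varphi\in C^2(\Tt^n)\Big\}.
$$
Dynkin's formula gives $\int A^v\varphi\,d\mu_T=O(1/T)$, and $\Mn_0$ is
closed, so $\Mm_0\subset\Mn_0$. The strong problem is to minimize
$\int L\,d\mu$ on $\Mm_0$, and the weak problem is to minimize it on
$\Mn_0$. Viscosity solutions are always continuous and periodic.

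\section{The dual problem}\label{s3}

We replace the constraint by a penalty. The amounts by which the
penalized minimizer violates the constraint turn out to be the
coefficients of an almost optimal $\varphi$ in (\ref{star}).

\begin{teo}\label{dual}
For every $\sigma\geq0$ the action attains its minimum on $\Mn_0$, and
the minimum is $-H^\star$.
\end{teo}

\Pf By the definition of $H$,
\begin{equation}\label{supmin}
-H^\star=\sup_{\varphi\in C^2(\Tt^n)}\min_\Omega\,(L+A^v\varphi).
\end{equation}
If $\mu\in\Mn_0$, then $\int L\,d\mu=\int(L+A^v\varphi)\,d\mu$ for every
$\varphi$, so $\int L\,d\mu\geq-H^\star$.

Let $e_1,e_2,\dots$ be dense in $C^2(\Tt^n)$, and put
$$
\ell_j(\mu)=\int A^ve_j\,d\mu,\qquad
J_k(\mu)=\int L\,d\mu+k\sum_{j\leq k}\ell_j(\mu)^2.
$$
The $\ell_j$ are continuous and $\gamma\leq L+C_0$, so $J_k$ has a
minimizer $\mu_k$ in $\Mm_1$. Set
$\varphi_k=2k\sum_{j\leq k}\ell_j(\mu_k)e_j$. For each $z\in\Omega$, the
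polynomial $t\mapsto J_k((1-t)\mu_k+t\delta_z)$ has a nonnegative
derivative at $t=0$. This is the first inequality in
$$
(L+A^v\varphi_k)(z)\geq\int L\,d\mu_k+2k\sum_{j\leq k}\ell_j(\mu_k)^2
\geq J_k(\mu_k).
$$
By (\ref{supmin}), $J_k(\mu_k)\leq-H^\star$. Hence
$\int L\,d\mu_k\leq-H^\star$, and $\ell_j(\mu_k)\to0$ for each $j$. A
subsequence of $\mu_k$ therefore converges to some $\mu\in\Mn_0$ with
$\int L\,d\mu\leq-H^\star$.
\cqd

\section{The cell problem}\label{s4}

In this section $\sigma>0$. We first solve
\begin{equation}\label{cellF}
-a\Delta u+F(Du,x)=c\quad\text{on }\Tt^n
\end{equation}
for a bounded $F$, and then take for $F$ a truncation of $H$.

Let $G$ be the Green function of the torus, $a\Delta G=\delta_0-1$. It is
a cut-off Newtonian potential plus a smooth function, so $G$ and $K=DG$
are integrable. Since smooth functions are dense in $L^1$, for every
$\delta>0$ we can write
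\begin{equation}\label{split}
K=S+Z,\qquad S\text{ smooth},\qquad\|Z\|_{L^1}\leq\delta.
\end{equation}

\begin{lem}\label{exist}
Let $F(p,x)$ be $C^1$, and constant for large $|p|$. Then (\ref{cellF})
has a solution $u\in C^2(\Tt^n)$ for some $c\leq\max_xF(0,x)$. At a
maximum point of $|Du|$,
\begin{equation}\label{bern}
\big(F(Du,x)-c\big)^2\leq-na\,Du\cdot D_xF(Du,x).
\end{equation}
\end{lem}

\Pf Let $\Lambda>0$ bound $|F|$, $|D_pF|$ and $|D_xF|$, and take
$\delta=1/(2\Lambda)$ in (\ref{split}). The map
$$
\Phi f(x)=F\big((K*f)(x),x\big)
$$
is continuous on $C(\Tt^n)$. If $|f|\leq\Lambda$, then
$|\Phi f|\leq\Lambda$ and
$$
\Lip\Phi f\leq\Lambda\big(\Lip(Z*f)+\Lip(S*f)+1\big)
\leq\tfrac12\Lip f+\Lambda^2\Lip S+\Lambda.
$$
So for large $N$ it maps the compact convex set
$\{|f|\leq\Lambda,\ \Lip f\leq N\}$ into itself, and by Schauder's
theorem it has a fixed point $f$ there. Put $u=G*f$ and $c=\int f\,dx$.
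Then $Du=K*f$, and $D^2u=K*Df$ is continuous, being the convolution of an
integrable function with a bounded one. Thus $u\in C^2$, and
$a\Delta u=f-c$ with $f=F(Du,x)$. This is (\ref{cellF}). At a minimum
point of $u$ it gives $c\leq F(0,x)$.

Now $f\in C^1$, and by mollifying $u$ we obtain
$$
\tfrac a2\Delta|Du|^2=a|D^2u|^2+Du\cdot Df
$$
in the sense of distributions. The right side is continuous. It is
therefore nonpositive at a maximum point of $|Du|$, since otherwise
$|Du|^2$ would be strictly subharmonic near its maximum. At such a point
$D^2u\,Du=0$, so $Du\cdot Df=Du\cdot D_xF$. Together with
$(f-c)^2=a^2(\Delta u)^2\leq na^2|D^2u|^2$, this gives (\ref{bern}).
\cqd

\begin{lem}\label{hopf}
Let $F$ be $C^1$ and let $u\in C^2(\Tt^n)$ solve (\ref{cellF}). If $w$ is
a viscosity solution of (\ref{cellF}) with $c'$ in place of $c$, then
$c'=c$ and $w-u$ is constant.
\end{lem}

\Pf Using $u$ as a test function at a maximum and at a minimum of
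$z=w-u$, we get $c'=c$. Suppose $z$ is not constant, and regard it as a
function on $\Rr^n$. After a translation, $z<\max z$ on a closed ball
$|x|\leq r$. Let $\Lambda$ bound $|D_pF|$ for $|p|\leq\|Du\|_\infty+1$.
For large $\lambda$, the function $\psi=e^{-\lambda|x|^2}$ satisfies
$a\Delta\psi>\Lambda|D\psi|$ on $|x|\geq r$. Since $\psi$ is positive and
vanishes at infinity, $z+\epsilon\psi$ attains its supremum. For small
$\epsilon>0$ it does so outside the ball. Testing $w$ there with
$u-\epsilon\psi$ gives the contradiction
$c\geq c+\epsilon(a\Delta\psi-\Lambda|D\psi|)$.
\cqd

\begin{teo}\label{solcell}
There are $\sigma_0>0$ and $R_0$, depending only on $L$, for which the
following holds. Let $\sigma>0$ and assume (A), (B) or (C). Then
(\ref{cell}) has a viscosity solution $u$ if and only if $\Hh=H^\star$.
This solution is $C^2$ and unique up to a constant. In case (B),
$|Du|\leq R_0$.
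\end{teo}

\Pf Given $R>0$, let $M=1+\max_{|p|\leq R,\,x}|H|$. Choose a smooth
$\chi$ with $0\leq\chi'\leq1$, equal to the identity on $(-\infty,M]$ and
constant on $[M+1,\infty)$. Lemma \ref{exist}, applied to $F=\chi(H)$,
gives $u\in C^2$ and $c\leq0$. We shall choose $R$ so that $|Du|\leq R$.
Then $u$ solves (\ref{cell}) with $\Hh=c$.

Let $|Du|$ be largest at $x_0$, and put $p_0=Du(x_0)$ and
$h=H(p_0,x_0)$. If $h\geq M+1$, the left side of (\ref{bern}) would be
positive and the right side zero. So $h<M+1$, whence
$\chi(h)-c\geq h-1$. Now (\ref{bern}) shows that
\begin{equation}\label{alt}
h\leq1\qquad\text{or}\qquad(h-1)^2\leq-na\,p_0\cdot D_xH(p_0,x_0).
\end{equation}

In case (A), take $R$ so large that $H>1$ and
$-na\,p\cdot D_xH<(H-1)^2$ for $|p|>R$. Then (\ref{alt}) gives
$|p_0|\leq R$.

In case (B), take $R=R_0$ such that $H>2$ for $|p|>R_0$. Then choose
$\sigma_0$ so that $n\sigma_0^2\,|p\cdot D_xH|\leq2$ on the compact set
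$\{H\leq M+1\}$. For $\sigma\leq\sigma_0$, (\ref{alt}) gives $h\leq2$,
and so $|p_0|\leq R_0$.

In case (C), let $R$ be a Lipschitz constant of the given solution $w$. A
test function has gradient of norm at most $R$ at a point where it
touches $w$, so $w$ is also a viscosity solution of the equation with $F$
in place of $H$. By lemma \ref{hopf}, $w-u$ is constant, and so
$|Du|\leq R$.

In all three cases, lemma \ref{hopf} with $F=H$ shows that every
viscosity solution of (\ref{cell}) has $\Hh=c$ and differs from $u$ by a
constant. Taking $\varphi=u$ in (\ref{star}) gives $H^\star\leq c$. For
any $\varphi\in C^2$ we have $-a\Delta\varphi+H(D\varphi,x)\geq c$ at a
maximum point of $\varphi-u$. Hence $H^\star=c$.
\cqd

\section{The weak and the strong problem}\label{s5}

Next we complete the proof of (I), without using the cell problem. The
point is that mollification turns a measure in $\Mn_0$ into the invariant
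measure of a smooth feedback control.

\begin{teo}\label{strong}
For every $\sigma\geq0$ the action attains its minimum on $\Mm_0$, and
the minimum is $-H^\star$.
\end{teo}

\Pf Let $\mu$ be a minimizer in $\Mn_0$. Since $\Mm_0\subset\Mn_0$, it
suffices to find $m\in\Mm_0$ with $\int L\,dm\leq-H^\star$. The
continuous functions
$$
L_k(x,v)=\max\Big\{\gamma(v)-C_0,\
\max_{|p|\leq k}\big(-p\cdot v-H(p,x)\big)\Big\}
$$
increase to $L$. Each is convex in $v$, and Lipschitz in $x$ uniformly in
$v$. So, for fixed $k$, there is a smooth probability density $\eta>0$ on
$\Tt^n$ such that $\int\eta(x-y)L_k(x,v)\,dx\leq L(y,v)+1/k$ for all
$(y,v)$. Define smooth functions $\rho$ and $b$ by
$$
\rho(x)=\int\eta(x-y)\,d\mu(y,v),\qquad
\rho(x)b(x)=\int v\,\eta(x-y)\,d\mu(y,v),
$$
and let $g(x)=L_k(x,b(x))$. By Jensen's inequality,
$\int g\rho\,dx\leq-H^\star+1/k$.

The constraint on $\mu$, applied to
$y\mapsto\int\eta(x-y)\varphi(x)\,dx$, reads
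$$
\int(a\Delta\varphi+b\cdot D\varphi)\rho\,dx=0.
$$
Let $P_t$ be the semigroup of $dx=b(x)\,dt+\sigma\,dW$, and take
$\varphi=P_tf$ with $f$ smooth. By the backward equation,
$\frac{d}{dt}\int(P_tf)\rho\,dx=0$, so $\rho\,dx$ is invariant. The
uniformly bounded functions $g_T=\frac1T\int_0^TP_tg\,dt$ thus satisfy
$\int g_T\rho\,dx=\int g\rho\,dx$. By Fatou's lemma, some point $x$ has
$\liminf_{T\to\infty}g_T(x)\leq\int g\rho\,dx$. For the control
$v(t)=b(x(t))$ started at this point, $g_T(x)=\int L_k\,d\mu_T$. Hence a
limit point $m_k\in\Mm_0$ of the $\mu_T$ satisfies
$$
\int L_k\,dm_k\leq-H^\star+\frac1k.
$$
As $L_k\geq\gamma-C_0$, a subsequence of $m_k$ converges to some
$m\in\Mm_0$. Since $L_j\leq L_k$ for $k\geq j$, we get
$\int L_j\,dm\leq-H^\star$ for each $j$. Monotone convergence finishes
the proof.
\cqd

If $\mu$ has compact support, then all the $m_k$ live on one compact set,
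and the choice of $\gamma$ plays no role. This is so under the hypotheses
of the next theorem.

\section{Properties of the minimizing measures}\label{s6}

We now prove (III). The density comes from a second use of
(\ref{split}).

\begin{teo}\label{graph}
Let $\sigma>0$ and assume (A), (B) or (C). Let $u$ solve (\ref{cell}) and
put $b(x)=-D_pH(Du(x),x)$. Then every stochastic Mather measure $\mu$ is
supported on the graph of $b$. Its projection $\nu$ to $\Tt^n$ has a
density $\theta\in W^{1,2}\cap L^\infty$, which is a weak solution of
\begin{equation}\label{fp}
a\Delta\theta=\dv(b\theta).
\end{equation}
\end{teo}

\Pf By theorems \ref{dual} and \ref{solcell},
$$
\int\big(L+v\cdot Du+H(Du,x)\big)\,d\mu
=\int(L+A^vu+H^\star)\,d\mu=0.
$$
By (\ref{fenchel}), the first integrand is nonnegative and vanishes only
where $v=b(x)$. This proves the first claim.

The constraint on $\mu$ now says that $a\Delta\nu=\dv(b\nu)$ in the sense
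of distributions. Convolving with $G$ gives
$$
\nu=1+K*(b\nu),
$$
with the scalar product understood in the convolution. The right side is
an integrable function, so $\nu=\theta\,dx$. Choose $\delta$ in
(\ref{split}) so that $\omega=\|b\|_\infty|Z|$ has integral at most
$1/2$. Then $\theta\leq C+\omega*\theta$ with
$C=1+\|b\|_\infty\|S\|_\infty$, and therefore
$$
(\theta-2C)^+\leq\omega*(\theta-2C)^+.
$$
Integrating, we find $\theta\leq2C$ almost everywhere. Finally,
(\ref{fp}) gives
$2\pi a|\xi|\,|\hat\theta(\xi)|\leq|\widehat{b\theta}(\xi)|$ for the
Fourier coefficients. By Parseval's identity,
$a\|D\theta\|_{L^2}\leq\|b\theta\|_{L^2}<\infty$.
\cqd

\section{Regularity estimates}\label{s7}

In this section we assume also that $D^2_{vv}L>0$, so that $H$ is smooth
and $D^2_{pp}H>0$. We arrange the argument of \cite{EG} and \cite{G} so
that the $L^2$ estimates all follow from one identity.

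\begin{teo}\label{reg}
Let $u$ and $\theta$ be as in theorem \ref{graph}, with $|Du|\leq R$.
There is a constant $C$, depending only on $H$ and $R$, such that for all
$y\in\Rr^n$
\begin{equation}\label{est1}
\int|Du(x+y)-Du(x)|^2\theta\,dx\leq C|y|^2.
\end{equation}
Moreover, let $u_P\in C^2(\Tt^n)$ solve
$-a\Delta u_P+H(P+Du_P,x)=\Hh(P)$, with $|P+Du_P|\leq R$. Put
$Q=\int D_pH(Du,x)\theta\,dx$ and $I=\int|P+Du_P-Du|^2\theta\,dx$. Then
\begin{equation}\label{est2}
C^{-1}I\leq\Hh(P)-H^\star-Q\cdot P\leq CI.
\end{equation}
\end{teo}

\Pf For $q=P+D\varphi$, with $\varphi\in C^2$ and $|q|\leq R$, let
$$
B(q)=\int\big[H(q,x)-H(Du,x)-D_pH(Du,x)\cdot(q-Du)\big]\theta\,dx.
$$
By Taylor's formula, $B(q)$ lies between two positive multiples of
$\int|q-Du|^2\theta\,dx$. Testing (\ref{fp}) with $\varphi-u$ gives
$$
B(q)=\int\big(-a\Delta\varphi+H(q,x)\big)\theta\,dx-H^\star-Q\cdot P.
$$
The choice $\varphi=u_P$ proves (\ref{est2}). For $P=0$ and
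$q_\pm=Du(\cdot\pm y)$, the identity becomes
$$
B(q_\pm)=\int\big[H(q_\pm,x)-H(q_\pm,x\pm y)\big]\theta\,dx.
$$
The bracket is $\mp y\cdot D_xH(Du,x)+O(|y|\,|q_\pm-Du|+|y|^2)$. Adding
the two cases, we see that $X=\sum_\pm\int|q_\pm-Du|^2\theta\,dx$
satisfies $X\leq C(|y|\sqrt X+|y|^2)$, and (\ref{est1}) follows.
\cqd

Suppose such $u_P$ exist, with one $R$, for all small $P$. By
(\ref{est2}), $Q$ is a subgradient of $\Hh$ at $0$. Hence $I=O(|P|^2)$ if
$\Hh$ is twice differentiable at $0$, and $I$ is at least a positive
multiple of $|P|^2$ if $\Hh$ is uniformly convex near $0$. These are the
estimates in $P$ of \cite{G}. Any other base point $P_0$ is reduced to
$0$ by adding $P_0\cdot v$ to $L$.

\section{An example}\label{s8}

Here we show that (II) needs a hypothesis beyond those of section
\ref{s2}. As in Zhikov's examples for variational integrals \cite{Z}, the
growth in $p$ will depend on $x$.

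\begin{pro}
Let $n=2$ and $\sigma>0$. There is a smooth, superlinear $L$ with
$D^2_{vv}L>0$ for which (\ref{cell}) has a viscosity solution, but has no
Lipschitz viscosity solution for any $\Hh$.
\end{pro}

\Pf We may take $a=1$, since the general case follows on multiplying $H$
by $a$. Let $w$ be smooth on $\Tt^2\setminus\{0\}$, and given near the
origin, in polar coordinates, by
$$
w=r^{5/6}(1+2\cos\phi).
$$
There $\Delta w=\frac1{36}r^{-7/6}(25-22\cos\phi)$, while $|Dw|^2$ lies
between two positive multiples of $r^{-1/3}$. So on a small punctured
disc we have $Dw\neq0$ and $g=\Delta w-|Dw|^2>0$. Let $\zeta\geq0$ be a
smooth cutoff supported in the disc and equal to $1$ near $0$. Let
$\beta$ be smooth, convex and nondecreasing, with $\beta=0$ on
$(-\infty,1/2]$ and $\beta(1)=1$. Put
$$
H(p,x)=|p|^2+(1-\zeta)g+\zeta g\,\beta\Big(\frac{|p|^2}{|Dw|^2}\Big),
$$
where the last term is $0$ at $x=0$ and outside the disc. For bounded $p$
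this term vanishes near $x=0$, because $|Dw|\to\infty$. Hence $H$ is
smooth and $D^2_{pp}H\geq2I$. It is thus the Hamiltonian of a smooth,
superlinear $L$ with $D^2_{vv}L>0$. Adding a constant to make $L\geq0$
would only shift $\Hh$.

By construction, $-\Delta w+H(Dw,x)=0$ away from the origin. For small
$t>0$ we have $w(t,0)=3t^{5/6}$ and $w(-t,0)=-t^{5/6}$ in Cartesian
coordinates, so no test function touches $w$ at the origin from either
side. Therefore $w$ is a viscosity solution, and it is not Lipschitz. If
(C) held, theorem \ref{solcell} would force $w\in C^2$.
\cqd

\section{The limit $\sigma\to0$}\label{s9}

Finally, case (B) justifies the passage to the limit in \cite{G} for
every Lagrangian of section \ref{s2}. We write $H^\star_\sigma$ for
(\ref{star}), and use two standard facts \cite{BC}. A uniform limit of
solutions of (\ref{cell}), as $\sigma\to0$ and $\Hh\to c$, is a viscosity
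solution of $H(Du,x)=c$. For coercive $H$, a viscosity solution of this
equation is Lipschitz and satisfies it almost everywhere.

\begin{teo}
The equation $H(Du,x)=c$ has a viscosity solution if and only if
$c=H^\star_0$. As $\sigma\to0$ we have $H^\star_\sigma\to H^\star_0$, the
stochastic Mather measures stay supported in a fixed compact set, and
their limit points minimize the weak problem for $\sigma=0$.
\end{teo}

\Pf Let $u$ be a viscosity solution. For $\varphi\in C^2$ we have
$H(D\varphi,x)\geq c$ at a minimum point of $u-\varphi$, so
$H^\star_0\geq c$. By Jensen's inequality, the mollifications of $u$
satisfy $H(Du_\epsilon,x)\leq c+O(\epsilon)$. Hence $c=H^\star_0$.

For $0<\sigma\leq\sigma_0$, let $u_\sigma$ solve (\ref{cell}) with
$u_\sigma(0)=0$. Then $|Du_\sigma|\leq R_0$, and $H^\star_\sigma$ is
bounded by (\ref{bounds}). So every sequence $\sigma\to0$ has a
subsequence along which $(u_\sigma,H^\star_\sigma)$ converges to a
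solution $(u,c)$. This proves existence, and also that
$H^\star_\sigma\to H^\star_0$. By theorem \ref{graph}, the stochastic
Mather measures $\mu_\sigma$ are supported in a fixed compact set. We may
therefore pass to the limit in $\int A^v\varphi\,d\mu_\sigma=0$ and in
$\int L\,d\mu_\sigma=-H^\star_\sigma$, and conclude by theorem
\ref{dual}.
\cqd

\end{document}
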